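# A Short Proof of the End-to-End Guarantee for Fallback-Safe MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that depends on learned perception needs a safe response when its state estimates fail. Sinha, Schmerling, and Pavone combine a model predictive controller (MPC) that keeps a fallback plan available with a conformally calibrated runtime monitor. Given an invariant recovery set, i.i.d. calibration runs, and a feasible start without an alarm, they bound the risk of a constraint violation by $\delta+1/(M+1)$ plus a total variation term. Here $\delta$ is the monitor's risk level and $M$ counts the calibration runs with a fault. We give a short, self-contained proof for the same algorithms, with the same constants. One set inclusion and one invariant cover every phase of the controller, and a rank argument covers the monitor. The original statement leaves the role of the calibration data implicit. We average both the risk and the total variation term over these data, given $M$. An example shows that the bound can fail if the data are instead held fixed, or if the deployment distribution is pooled over datasets before the distance is taken.

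## I. INTRODUCTION

Learned perception systems can make arbitrarily large errors on out-of-distribution (OOD) inputs. A natural defense is to watch an anomaly score and, when it grows large, switch to a plan that does not use perception. This works if such a plan is always available and the switch comes in time. The main theorem of Sinha, Schmerling, and Pavone [1, Thm. 2] certifies the safety of a system built in this way.

Their proof follows the estimate forward in time. Two inductions show that predicted tubes contain the estimate and are nested. A third gives recursive feasibility, after which the fallback and recovery phases are treated separately. The statistical part compares deployment with an auxiliary i.i.d. experiment and imports a coverage result from [2].

We work backward from the recovery set instead. Each plan certifies a set of true states, and the controller maintains one invariant: *the true state is certified by the plan in memory*. No tube containment or nesting statement is needed, and the estimate plays no role after the alarm. For the monitor, we fix the calibration data before conditioning on anything else. The guarantee then follows from one chain of inequalities.

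**Related Work:** We know of no proof of this guarantee other than [1], from which we take the model, both algorithms, and the idea of examining only the first fault. The later scheme in [3] has a deterministic guarantee for a known state.

Our tools are classical. Backward reachable sets go back to Bertsekas and Rhodes [4], and their monotonicity is a standard route to MPC feasibility [5]. The closest control argument is that of Koller et al. [6, Thm. 2], who store a plan, shift it, append a safe policy, and argue by a single induction. They observe the state exactly and do not prove recursive feasibility. Related recoverable sets are reviewed in [7].

The rank argument is the usual one for conformal prediction [8], and it also underlies [2]. Total variation penalties for distribution shift appear in [9], and [10] obtains one by fixing the calibration runs and then averaging. Ramdas [11, App. A.4] notes that surviving a monitor favors some calibration samples over others. The same effect drives our example.

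**Contributions:**

1. We reduce the control analysis of [1] to one inclusion and one induction over time.
2. We prove the end-to-end guarantee, averaged over calibration data, without importing any MPC or conformal result. The fixed-environment bound of [1, Cor. 1] follows from the same inequality.
3. We show that two other readings of the guarantee are false.

We set up the problem in §II, treat the controller in §III and the monitor in §IV, and give the example in §V. The appendices contain the proofs for §III and §IV.

## II. PROBLEM FORMULATION

The system is
$$x_{t+1}=f(x_t,u_t,w_t),\qquad w_t\in\mathcal W .$$
Each episode draws a fresh environment $\rho$. The disturbance $w_t$ and an observation $z_t$ are then sampled from $p_\rho(\cdot\mid w_{0:t-1},z_{0:t-1},x_{0:t})$. The controller receives a state estimate $\hat x_t$ and an anomaly score $a_t\in\mathbb R$, both arbitrary functions of $z_{0:t}$. It also receives an exact partial measurement $y_t=g(x_t)$. All maps and events are taken to be measurable. Sums and differences of sets are elementwise.

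**Definition 1 (Safety).** Given constraint sets $\mathcal X,\mathcal U$ and a time limit $t_{\rm lim}$, a run is *safe* if $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for $0\le t\le t_{\rm lim}$.

**Definition 2 (Fault).** Fix a symmetric error set $\mathcal E$ containing $0$. A *fault* occurs at time $t$ if $x_t-\hat x_t\notin\mathcal E$.

Fallback policies belong to a class $\mathcal P_F$ of functions of $y$. Nominal policies belong to a class $\mathcal P_N$ of maps $\mathcal X\to\mathcal U$. The next two assumptions come from [1, §III-B and Thm. 1].

**Assumption 1 (Nominal Policies).** For all $\hat x\in\mathcal X$ and $u\in\mathcal U$, some $\nu\in\mathcal P_N$ has $\nu(\hat x)=u$.

For a fallback policy $\pi$, write
$$F_\pi(x):=f\big(x,\pi(g(x)),\mathcal W\big)-\mathcal E+\mathcal E,\qquad F_\pi(\mathcal R):=\bigcup_{x\in\mathcal R}F_\pi(x).$$

**Assumption 2 (Recovery).** There are a set $\mathcal X_R\subseteq\mathcal X$ and a policy $\pi_R\in\mathcal P_F$ such that $\pi_R(g(\mathcal X))\subseteq\mathcal U$ and $F_{\pi_R}(\hat x+\mathcal E)\subseteq\mathcal X_R$ for all $\hat x\in\mathcal X_R$.

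## III. FALLBACK-SAFE MPC

### A. Planning With Fallbacks

A *plan* is a sequence $\sigma=(\pi_0,\dots,\pi_T)$ in $\mathcal P_F$. Its tube from an estimate $\hat x$ is
$$\mathcal R_0=\hat x+\mathcal E,\qquad \mathcal R_{k+1}=F_{\pi_k}(\mathcal R_k).$$
This is the tube of [1]. There it is written $\mathcal R_k=\widehat{\mathcal R}_k+\mathcal E$, where $\widehat{\mathcal R}_0=\{\hat x\}$ and $\widehat{\mathcal R}_{k+1}$ is the union of $f(x,\pi_k(g(x)),\mathcal W)-\mathcal E$ over $x\in\widehat{\mathcal R}_k+\mathcal E$.

At time $t$, the MPC minimizes a cost over a plan $\sigma$ and nominal policies $\nu_0,\dots,\nu_T\in\mathcal P_N$. It requires $\nu_0(\hat x_t)=\pi_0(y_t)$ and, for the tube from $\hat x_t$,
$$\mathcal R_k\subseteq\mathcal X,\quad \pi_k(g(\mathcal R_k))\subseteq\mathcal U\quad(0\le k\le T),\qquad \mathcal R_{T+1}\subseteq\mathcal X_R. \tag{1}$$
We use only that the solver returns a feasible point when one exists. If it is called on an infeasible problem, we continue the run arbitrarily and count it as unsafe.

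**Algorithm 1 (Controller, from [1]).** Let $t_{\rm fail}$ be the time of the first alarm, or $\infty$ if there is none.

- For $t<t_{\rm fail}$, solve the MPC and apply $\nu_0(\hat x_t)$.
- For the next $T$ steps, apply the policies $\pi_1,\dots,\pi_T$ of the last computed plan in turn to $y_t$.
- Afterwards, apply $\pi_R(y_t)$.

A run *starts properly* if the MPC is feasible at time $0$ and there is no alarm at time $0$.

### B. Certified States

Define
$$\operatorname{Pre}_\pi(\mathcal S):=\{x\in\mathcal X:\ \pi(g(x))\in\mathcal U,\ F_\pi(x)\subseteq\mathcal S\}.$$
The *certified set* and the *shift* of a plan are
$$\mathcal S(\sigma):=\operatorname{Pre}_{\pi_0}\cdots\operatorname{Pre}_{\pi_T}(\mathcal X_R),\qquad \sigma^+:=(\pi_1,\dots,\pi_T,\pi_R).$$
The controller never computes $\mathcal S(\sigma)$. We use it only in the analysis.

**Lemma 1 (Certified Sets).** *Under Assumption 2, for every plan $\sigma$:*

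*(a) the tube from $\hat x$ satisfies (1) if and only if $\hat x+\mathcal E\subseteq\mathcal S(\sigma)$;*

*(b) $\mathcal S(\sigma)\subseteq\operatorname{Pre}_{\pi_0}(\mathcal S(\sigma^+))$.*

*Proof:* See Appendix A.

Part (b) gives constraint satisfaction at the current step and certifies the next state with the margin $-\mathcal E+\mathcal E$. By part (a), this margin is enough to replan from any fault-free estimate.

**Theorem 1 (Fallback Safety).** *Under Assumptions 1–2, consider a run of Algorithm 1 that starts properly and has no fault before $t_{\rm fail}$. Then the MPC is feasible whenever it is called, and the run is safe.*

*Proof:* See Appendix B.

## IV. CALIBRATING THE MONITOR WITH CONFORMAL INFERENCE

For a run with a fault by time $t_{\rm lim}$, let $t_{\rm stop}$ be the time of its first fault. Let $Z$ be the triple $(x,\hat x,a)$ at that time.

**Assumption 3 (Calibration Data).** The dataset $\mathcal D$ consists of a fixed number of i.i.d. runs from a distribution $P$, with true states recorded.

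Let $Q$ be the law of $Z$ under $P$, given that a fault occurs. As in [1], this presupposes that faults have positive probability. Let $\mathcal A$ be the multiset of first-fault scores in $\mathcal D$, and put $M=|\mathcal A|$.

**Algorithm 2 (Monitor, from [1], [2]).** Fix $\delta\in(0,1]$. Given a score $a$, draw a fresh $J$ uniformly from $\{0,\dots,\#\{s\in\mathcal A:s=a\}\}$ and set
$$r=\#\{s\in\mathcal A:s>a\}+J+1 .$$
Raise an alarm if $r\le(1-\delta)(M+1)$. Otherwise stay silent.

Let $h_{\mathcal D}(x,\hat x,a)\in[0,1]$ be the probability, over $J$, of silence on the score $a$.

**Lemma 2 (Conformal Calibration).** *Under Assumption 3,*
$$\mathbb E\Big[\int h_{\mathcal D}\,dQ\ \Big|\ M\Big]\le\delta+\frac1{M+1}.$$

*Proof:* See Appendix C.

Now deploy Algorithm 1 with Algorithm 2 as its monitor. The environment distribution may differ arbitrarily from the one used for calibration. Let $B$ be the event that a fault occurs and $t_{\rm fail}\ge t_{\rm stop}$. Let $Q'_{\mathcal D}$ be the law of $Z$ given $B$ and $\mathcal D$, with $Q'_{\mathcal D}:=Q$ if $\Pr(B\mid\mathcal D)=0$.

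The laws $Q$ and $Q'_{\mathcal D}$ correspond to $P_{t_{\rm stop}\mid\rm fault}$ and $P'_{t_{\rm stop}\mid\rm fault}$ in [1]. Our subscript records that the deployed system contains a monitor built from $\mathcal D$.

**Theorem 2 (End-to-end Guarantee).** *Under Assumptions 1–3, suppose that the deployed run starts properly almost surely. Then*
$$\Pr(\text{safe}\mid M)\ \ge\ 1-\delta-\frac1{M+1}-\mathbb E\big[\operatorname{TV}(Q,Q'_{\mathcal D})\ \big|\ M\big],$$
*where $\operatorname{TV}(Q,Q')=\sup_C|Q(C)-Q'(C)|$.*

*Proof:* See Appendix D.

The statement in [1] treats the deployment law as a single distribution $Q'$. When $Q'_{\mathcal D}=Q'$ does not depend on the data, Theorem 2 gives exactly the lower bound printed there:
$$1-\delta-\frac1{M+1}-\operatorname{TV}(Q,Q'). \tag{2}$$
Theorem 2 also covers arbitrary dependence on the data. In the setting of the experiments in [1], the distance term can be dropped.

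**Corollary 1 (Fixed Environment).** *In Theorem 2, suppose that calibration and deployment share the same distribution of environments and initial states. Suppose also that the calibration runs use Algorithm 1 with an ideal monitor, which raises an alarm exactly at faults. Then $\Pr(\text{safe}\mid M)\ge1-\delta-1/(M+1)$.*

*Proof:* See Appendix D.

The argument for this bound in [1] asserts that the two conditional laws are equal. We use only that early alarms remove runs from $B$.

## V. EXAMPLE

This section is not used in the proofs above. It justifies our reading of the theorem by showing that two alternatives are false.

Take $x_{t+1}=x_t+u_t$, $x_0=0$, and $g\equiv0$, with $\mathcal X=[0,1]$, $\mathcal U=\mathbb R$, and $\mathcal W=\mathcal E=\mathcal X_R=\{0\}$. Let both policy classes consist of all constant maps, and set $\pi_R=0$, $T=0$, and $t_{\rm lim}=3$. Assumptions 1–2 hold, and the MPC applies $u_t=-\hat x_t$.

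The observation is $z_t=(\hat x_t,a_t)$, with estimates $(0,0,1,0)$ and scores $(0,a_1,a_2,0)$ chosen by the environment. Every run has its first fault at time $2$, with $Z=(0,1,a_2)$. A run is unsafe exactly when the monitor is silent through time $2$, in which case $x_3=-1$.

Calibrate on $99$ runs with $a_2$ uniform on $(0,1)$, and take $\delta=1/200$. Then $\delta+1/(M+1)=0.015$. Ties have probability zero in what follows, so the monitor is silent exactly on scores below $L:=\min\mathcal A$. Since $L>0$, deployment starts properly.

**Fixed Calibration Data:** Deploy with $a_1=0$ and $a_2$ uniform on $(0,1)$. Then $Q'_{\mathcal D}=Q$, but $\Pr(\text{unsafe}\mid\mathcal D)=L$ exceeds $0.015$ with positive probability. So (2) does not hold for each dataset, as is usual in conformal prediction.

**Pooled Deployment Law:** Put $c=1/50$, $\gamma=\Pr(L>c)=(49/50)^{99}$, and $p=1/(1+49\gamma)$. Deploy in one of two kinds of environment:

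- with probability $p$, take $a_1=c$ and $a_2$ uniform on $(0,c)$;
- otherwise, take $a_1=0$ and $a_2$ uniform on $(c,1)$.

Averaged over $\mathcal D$, these contribute masses $p\gamma$ and $1-p=49p\gamma$ to $B$. Hence $a_2$ given $B$ is uniform on $(0,1)$, and the pooled law $Q'$ of $Z$ given $B$ equals $Q$. However, every run of the first kind with $L>c$ is unsafe. Since $1/\gamma\le e^{99/49}<8$,
$$\Pr(\text{unsafe})\ge p\gamma=\frac1{49+1/\gamma}>\frac1{57}>0.015 .$$
So (2) also fails when $Q'$ is pooled over calibration datasets.

## VI. CONCLUSION

The guarantee for Fallback-Safe MPC rests on two elementary facts. Predecessor sets are monotone, and the randomized rank of one among several i.i.d. scores is uniform. The first keeps the true state certified by the stored plan unless a fault is missed. The second bounds the chance of such a miss, on average over the calibration data and up to the distribution shift.

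## APPENDIX A: PROOF OF LEMMA 1

(a) By definition, $\mathcal R_k\subseteq\operatorname{Pre}_{\pi_k}(\mathcal S)$ means that $\mathcal R_k\subseteq\mathcal X$, $\pi_k(g(\mathcal R_k))\subseteq\mathcal U$, and $\mathcal R_{k+1}\subseteq\mathcal S$. Expanding $\mathcal R_0\subseteq\mathcal S(\sigma)$ in this way for $k=0,\dots,T$ gives exactly (1).

(b) Assumption 2 and $0\in\mathcal E$ give $\mathcal X_R\subseteq\operatorname{Pre}_{\pi_R}(\mathcal X_R)$. Apply the inclusion-preserving map $\operatorname{Pre}_{\pi_0}\cdots\operatorname{Pre}_{\pi_T}$ to both sides. ∎

## APPENDIX B: PROOF OF THEOREM 1

Let $\sigma_t$ be the plan returned by the MPC if $t<t_{\rm fail}$, and let $\sigma_t=\sigma_{t-1}^+$ otherwise. In every phase of Algorithm 1, $u_t$ is the first policy of $\sigma_t$ evaluated at $y_t$. We show by induction that $\sigma_t$ exists and
$$x_t\in\mathcal S(\sigma_t). \tag{3}$$

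For $t<t_{\rm fail}$, feasibility of the MPC suffices: there is no fault, so $x_t\in\hat x_t+\mathcal E\subseteq\mathcal S(\sigma_t)$ by Lemma 1(a). This covers $t=0$.

Given (3) at time $t$, Lemma 1(b) yields
$$x_t\in\mathcal X,\qquad u_t\in\mathcal U,\qquad x_{t+1}-\mathcal E+\mathcal E\subseteq\mathcal S(\sigma_t^+). \tag{4}$$
If $t+1\ge t_{\rm fail}$, then $\sigma_{t+1}=\sigma_t^+$, and (3) holds at $t+1$ because $0\in\mathcal E$.

Otherwise $x_{t+1}-\hat x_{t+1}\in\mathcal E$, so (4) gives
$$\{\hat x_{t+1},x_{t+1}\}\subseteq\hat x_{t+1}+\mathcal E\subseteq\mathcal S(\sigma_t^+).$$
By Lemma 1(a), $\sigma_t^+$ satisfies (1) at time $t+1$. The display also shows that $\hat x_{t+1}\in\mathcal X$ and that the first policy of $\sigma_t^+$ maps $y_{t+1}$ into $\mathcal U$. Assumption 1 therefore supplies a matching nominal policy, and the MPC is feasible at $t+1$.

This completes the induction, and (4) gives safety. ∎

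## APPENDIX C: PROOF OF LEMMA 2

Condition on which calibration runs have a fault. Their $M$ first-fault triples are then i.i.d. with law $Q$. Add one independent triple from $Q$, and sort the $M+1$ scores in decreasing order, breaking ties uniformly at random.

The new score follows all larger scores and a uniformly distributed number of the equal ones. Given the scores, its position thus has the law of $r$ in Algorithm 2. By symmetry among the $M+1$ triples, this position is uniform on $\{1,\dots,M+1\}$. Exactly $\lceil\delta(M+1)\rceil$ positions exceed $(1-\delta)(M+1)$, so
$$\mathbb E\Big[\int h_{\mathcal D}\,dQ\ \Big|\ M\Big]=\frac{\lceil\delta(M+1)\rceil}{M+1}\le\delta+\frac1{M+1}.\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 2

Let $\mu_{\mathcal D}(C):=\Pr(B,\ Z\in C\mid\mathcal D)$, so that $\mu_{\mathcal D}=\Pr(B\mid\mathcal D)\,Q'_{\mathcal D}\le Q'_{\mathcal D}$.

By Theorem 1, an unsafe run almost surely lies in $B$ and is silent at $t_{\rm stop}$. Both $B$ and $Z$ are determined before the monitor draws its fresh $J$ at that time. Hence
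$$\Pr(\text{unsafe}\mid\mathcal D)\le\int h_{\mathcal D}\,d\mu_{\mathcal D}\le\int h_{\mathcal D}\,dQ'_{\mathcal D}\le\int h_{\mathcal D}\,dQ+\operatorname{TV}(Q,Q'_{\mathcal D}). \tag{5}$$
The last step integrates $Q'_{\mathcal D}(h_{\mathcal D}>s)\le Q(h_{\mathcal D}>s)+\operatorname{TV}(Q,Q'_{\mathcal D})$ over $s\in[0,1]$. Take expectations given $M$ and apply Lemma 2. ∎

**Proof of Corollary 1:** Couple the deployed run with a run under the ideal monitor, using the same environment, initial state, and random draws. The second run has law $P$ and is independent of $\mathcal D$. The two runs apply the same inputs until an alarm or a fault occurs, so on $B$ they have the same first fault and the same $Z$. Therefore
$$\mu_{\mathcal D}(C)\le P(\text{a fault occurs},\ Z\in C)\le Q(C).$$
The first inequality of (5) now gives $\Pr(\text{unsafe}\mid\mathcal D)\le\int h_{\mathcal D}\,dQ$, and Lemma 2 finishes the proof. ∎
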